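# Singular Arcs and Boundary Layers for a Class of Infinite Horizon Sparse Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal stabilization of a linearly stable zero state of a semilinear heat equation is studied. The controls act on a smooth interior subdomain, take values in a ball of $L^2$, and are charged $\kappa$ times their $L^1(0,\infty;L^2)$ norm. Optimal controls are known to shut down in finite time. Their behavior before shutdown is determined as $\kappa\to0$. For an open set of initial data, dense near the origin, every optimal control is saturated during the first three eighths of its active period and follows a singular arc during the remaining five eighths, up to intervals of bounded length. On both arcs it concentrates at the boundary of the control region, and it is asymptotically an explicit feedback of the trace of the state on that boundary. Expansions of the optimal value and of the control effort follow. For every stabilizable datum whose optimal states for $\kappa=0$ do not decay superexponentially, the singular fraction is asymptotically at least five eighths.

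## 1. Introduction

Casas and Kunisch [5, 6] showed that a control cost of $L^1$ type in time makes the optimal controls of infinite horizon semilinear parabolic problems vanish after a finite time. This paper asks what such a control does until then. Under the constraint $\|u(t)\|_{L^2(\omega)}\le\gamma$, the optimality system of [6, Section 5] compares the adjoint state $\varphi$ with the weight $\kappa$ of the control cost. The control is zero if $\|\varphi(t)\|_{L^2(\omega)}<\kappa$, and it is saturated if $\|\varphi(t)\|_{L^2(\omega)}>\kappa$. In the case of equality its size is left undetermined. One might expect this singular case to be negligible. We show that, for small $\kappa$, it can occupy most of the active period.

Later work on the infinite horizon treats second order conditions and finite horizon approximation [4, 7]. For discrete-time linear systems the shutdown time is estimated in [12]. The switching structure of sparse boundary controls for the one-dimensional heat equation is described in [14]. Optimality conditions along a given singular arc are obtained in [1, 8] for ordinary differential equations with $L^1$ cost, and in [2] for a parabolic equation with a scalar control. We know of no earlier result on the occurrence, length or shape of singular arcs for the problem of [6].

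For $\kappa\ge0$ we consider
$$
(\mathrm P_\kappa)\qquad \min_{u\in\mathcal U_{ad}}\ \frac12\int_0^\infty\|y_u(t)\|_{L^2(\Omega)}^2\,dt+\kappa\int_0^\infty\|u(t)\|_{L^2(\omega)}\,dt ,
$$
where the last term is omitted if $\kappa=0$. The set $\mathcal U_{ad}$ is the closed ball of radius $\gamma>0$ about $0$ in $L^\infty(0,\infty;L^2(\omega))$, and $y_u$ solves
$$
\partial_ty-\Delta y+ay+f(y)=\chi_\omega u\ \text{ in }Q=\Omega\times(0,\infty),\qquad \partial_ny=0\ \text{ on }\Gamma,\qquad y(0)=y_0\in L^\infty(\Omega).
$$
The following assumptions hold throughout.

- $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain with smooth boundary $\Gamma$. The set $\omega\neq\emptyset$ is open, has a smooth boundary $S$, and $\bar\omega\subset\Omega$.
- $a\in C^\infty(\bar\Omega)$, $f\in C^3(\mathbb R)$, $f(0)=0$, and $\inf f'>-\infty$.
- The Neumann operator $A=-\Delta+a+f'(0)$ has a positive first eigenvalue $\lambda$.

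This covers the smooth autonomous case of [6] with $f=f(y)$, zero source, zero target and the ball constraint. A solution of $(\mathrm P_\kappa)$ always means a global minimizer of finite cost.

Let $\mu^2$ be the minimum of $\|A\phi\|_{L^2(\Omega)}^2/\|\phi\|_{L^2(\Omega)}^2$ over the nonzero $\phi\in D(A)$ vanishing in $\omega$. It is the first eigenvalue of a plate clamped along $S$. We identify a class of *regular* initial data, which is open in $L^\infty(\Omega)$ and dense near the origin. For these data, every optimal control $u_\kappa$ has a shutdown time $T_\kappa$ and a junction time $\tau_\kappa$ with
$$
T_\kappa=\frac1\mu\log\frac1\kappa+O(1),\qquad \tau_\kappa=\frac38\,T_\kappa+O(1)\qquad(\kappa\to0).
$$
Apart from intervals of bounded length, $u_\kappa$ is saturated before $\tau_\kappa$ and singular between $\tau_\kappa$ and $T_\kappa$. Far from $0$ and $T_\kappa$, it lives in a thin layer along $S$ with an explicit profile, and
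$$
\|u_\kappa(t)\|_{L^2(\omega)}\sim\min\Big\{\gamma,\ \Big(\frac{\|y_\kappa(t)\|_{L^2(S)}^8}{64\,\kappa^3}\Big)^{1/5}\Big\}.
$$
Neither the constants in this law nor the ratio $3/8$ depend on the dimension, the geometry or the nonlinearity. The main difficulty is to prove the law at almost every time rather than on average, since this requires excluding rapid switching between $0$ and $\gamma$.

Several tools are classical. The corrector in Lemma 4.1 follows the method of Vishik and Lyusternik [15]; see Lions [10] for its use in control problems with a small quadratic cost. The limit dynamics of Section 3 is analogous to the cheap control limit of linear regulators [9]. The difference estimates of Section 2 are in the spirit of Brezis [3]. Lemma 3.3 adapts the three-interval argument of Simon [13].

Section 2 contains estimates for the optimality system that are uniform in $\kappa$. Section 3 describes small trajectories and the regular data. The feedback law is proved in Section 4, and the arc structure is deduced in Section 5.

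We do not prove that regular data are dense far from the origin. Theorem 5.4 gives a weaker conclusion for all stabilizable data except those having an optimal state for $(\mathrm P_0)$ that decays faster than every exponential. Pointwise control constraints are not treated.

## 2. Uniform Estimates for the Optimality System

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$, and $X=D(A)$, with norm $\|A\cdot\|$. The norms of $L^2(\omega)$, $L^2(S)$ and $L^\infty(\Omega)$ are $\|\cdot\|_\omega$, $\|\cdot\|_S$ and $\|\cdot\|_\infty$. We set
$$
\chi=\chi_\omega,\qquad N(y)=f(y)-f'(0)y,\qquad [w]_t=\|w\|_{L^2(t,\infty;H)}.
$$
Positive constants $c,C$ never depend on $\kappa$, and $\asymp$ denotes two-sided bounds with such constants.

Since $f(y)y\ge-Cy^2$, the comparison principle gives, for every state with control in $\mathcal U_{ad}$,
$$
\|y(s+\sigma)\|_\infty\le C\big(\min\{\|y(s)\|_\infty,\sigma^{-3/4}\|y(s)\|\}+\gamma\sigma^{1/4}\big),\qquad 0<\sigma\le1. \tag{2.1}
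$$

**Lemma 2.1.** *Let $\ell>0$ and $u\in\mathcal U_{ad}$. If $[y]_t\le1$, then $\|y(s)\|_{H^{7/4}(\Omega)}\le C_\ell$ for $s\ge t+\ell$. Moreover, $\sup_{s\ge t+\ell}\|y(s)\|_\infty\to0$ as $[y]_t\to0$, uniformly in $u$, $y_0$ and $t$.*

*Proof.* We may assume $\ell\le1$. Every subinterval of $(t,\infty)$ of length $\ell/4$ contains a time with $\|y\|\le2\ell^{-1/2}$. By (2.1), $y$ is uniformly bounded after time $t+\ell/2$, so $y'+Ay$ is bounded in $H$ there. The variation of constants formula bounds $y$ in $C^{1/16}([t+\ell,\infty);D(A^{7/8}))$. The last assertion follows by interpolation. ∎

Fix $\epsilon_0>0$ such that $|N'|\le\lambda/2$ on $[-2\epsilon_0,2\epsilon_0]$. It will be decreased once, in Lemma 2.4. If $|c(x,t)|\le\lambda/2$, the evolution operator of $\partial_t+A+c$ is dominated by $e^{\lambda t/2}e^{-tA}$. In particular, uncontrolled states with small $\|y_0\|_\infty$ satisfy $\|y(t)\|_\infty\le Ce^{-\lambda t/2}\|y_0\|_\infty$.

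**Lemma 2.2.** *Assume that $\inf(\mathrm P_0)<\infty$ for the datum $y_0$. Let $0\le\kappa_k\to0$ and $y_{0,k}\to y_0$ in $L^\infty(\Omega)$. For large $k$, problem $(\mathrm P_{\kappa_k})$ with datum $y_{0,k}$ has a solution, and its optimal value tends to $\inf(\mathrm P_0)$. Every sequence of optimal states has a subsequence converging in $L^2(Q)$ to an optimal state of $(\mathrm P_0)$.*

*Proof.* Take a control whose state lies in $L^2(Q)$, replace it by zero after a large time $T$, and apply it to $y_{0,k}$. By Lemma 2.1 and the decay just stated, the cost after $T$ is arbitrarily small when first $T$ and then $k$ are large. Hence the upper limit of the optimal values is at most $\inf(\mathrm P_0)$. Solutions exist by the direct method, as in [6, Section 2].

The optimal states are bounded on every $\Omega\times(0,T)$, so we can pass to the limit in the state equation along a subsequence. By weak lower semicontinuity, the limit is optimal, and the optimal values and the $L^2(Q)$ norms converge. ∎

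An *extremal on $(t_0,\infty)$* is a triple $(y,\varphi,u)$ with $|y|\le\epsilon_0$, $[y]_{t_0}\le1$ and $\varphi\in L^2(t_0,\infty;X)\cap H^1(t_0,\infty;H)$, such that for almost all $t>t_0$
$$
y'+Ay+N(y)=\chi u,\qquad -\varphi'+A\varphi+N'(y)\varphi=y, \tag{2.2}
$$
$$
u(t)\ \text{ minimizes }\ (\varphi(t),v)_\omega+\kappa\|v\|_\omega\ \text{ over }\ \|v\|_\omega\le\gamma. \tag{2.3}
$$
By comparison, $|\varphi|\le C\sup|y|$. We put $\rho(t)=\|\varphi(t)\|_\omega$. Condition (2.3) implies
$$
\rho\,u=-\|u\|_\omega\,\varphi\ \text{ in }\omega,\qquad u=0\ \text{ if }\rho<\kappa,\qquad \|u\|_\omega=\gamma\ \text{ if }\rho>\kappa. \tag{2.4}
$$

For $\kappa>0$, the next lemma is the optimality system of [6] on a tail. We include the argument because $\kappa=0$ is also needed.

**Lemma 2.3.** *A solution of $(\mathrm P_\kappa)$ with $[y]_{t_0}\le1$ and $|y|\le\epsilon_0$ after time $t_0$ defines an extremal on $(t_0,\infty)$.*

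*Proof.* The adjoint equation is uniquely solvable because $|N'(y)|\le\lambda/2$. Let $v\in\mathcal U_{ad}$ agree with $u$ outside a bounded subinterval of $(t_0,\infty)$, and let $y_s$ be the state of $u+s(v-u)$. As long as $|y_s-y|\le\epsilon_0$, comparison gives $\|y_s(t)-y(t)\|_\infty\le C_vse^{-\lambda t/2}$. For small $s$ this therefore holds for all $t$. Consequently $(y_s-y)/s$ converges in $L^2(Q)$ to the solution of the linearized equation. Optimality and the convexity of the norm yield
$$
\int_{t_0}^\infty\big\{(\varphi,v-u)_\omega+\kappa(\|v\|_\omega-\|u\|_\omega)\big\}\,dt\ge0,
$$
which gives (2.3). ∎

For two extremals $(y,\varphi,u)$ and $(\tilde y,\tilde\varphi,\tilde u)$ on $(t_0,\infty)$ we write
$$
w=y-\tilde y,\qquad \psi=\varphi-\tilde\varphi,\qquad M=(\tilde u-u,\psi)_\omega .
$$

**Lemma 2.4.** *If $\epsilon_0$ is small enough, then for $t\ge t_0$*
$$
\sup_{s\ge t}\|\psi(s)\|+[A\psi]_t+[\psi']_t\le C[w]_t. \tag{2.5}
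$$
*If both extremals have the same $\kappa$, then $M\ge0$ and, for every $\ell>0$,*
$$
[w]_t\le C\|w(t)\|,\qquad [w]_{t+\ell}\le e^{-c\ell}[w]_t, \tag{2.6}
$$
$$
[w]_{t+\ell}\le\frac4\ell[\psi]_t,\qquad \int_{t+\ell}^\infty M\,ds\le\frac C\ell[w]_t^2. \tag{2.7}
$$

*Proof.* We have
$$
w'+Aw+c_1w=\chi(u-\tilde u),\qquad -\psi'+A\psi+c_2\psi=(1+c_3)w, \tag{2.8}
$$
where $|c_i|\le C\sup(|y|+|\tilde y|)$. For small $\epsilon_0$, (2.5) follows from the identity
$$
[A\psi-\psi']_t^2=[A\psi]_t^2+[\psi']_t^2+\|A^{1/2}\psi(t)\|^2 .
$$
Adding the two inequalities given by (2.3) shows that $M\ge0$. Differentiating $(w,\psi)$ and using (2.5), we obtain for small $\epsilon_0$
$$
(w(t),\psi(t))=\int_t^\infty\big\{((1+c_3)w,w)+((c_1-c_2)w,\psi)+M\big\}\,ds\ge\frac12[w]_t^2+\int_t^\infty M\,ds. \tag{2.9}
$$
With (2.5) this gives the first inequality of (2.6). The second follows because $\frac d{dt}[w]_t^2=-\|w(t)\|^2$. Averaging (2.9) over $(t,t+\ell)$ gives the bound for $M$.

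Finally, let $\xi(s)=\min\{1,(s-t)/\ell\}$. Multiplying (2.9) at time $s$ by $\xi\xi'$ and integrating over $s>t$ yields $\frac14[\xi w]_t^2\le[\xi w]_t[\xi'\psi]_t$. This completes (2.7). ∎

**Corollary 2.5.** *Every extremal satisfies*
$$
\varphi''=A^2\varphi-\chi u+R,\qquad R=N(y)+(\partial_t+A)\big(N'(y)\varphi\big), \tag{2.10}
$$
*and, for $t\ge t_0$, $\ell>0$ and $J=(t+\ell,\infty)$,*
$$
\|y\|_{H^1(J;H)}+\|\varphi\|_{H^1(J;X)}+\|\varphi''\|_{L^2(J;H)}+\|R\|_{L^\infty(J;H)}\le C_\ell[y]_t, \tag{2.11}
$$
$$
\int_J(\rho-\kappa)_+\,ds\le C_\ell[y]_t^2,\qquad [\varphi]_{t+\ell}\le Ce^{-c\ell}[\varphi]_t. \tag{2.12}
$$

*Proof.* Compare the extremal with the zero extremal. Then $M=\|u\|_\omega\rho\ge\gamma(\rho-\kappa)_+$, and Lemma 2.4 gives (2.12).

Next compare it with its time translates. By (2.7), $[y']_{t+\ell}\le4\ell^{-1}[\varphi']_t$. Then (2.5) bounds $A\varphi'$ and $\varphi''$. Applying $\partial_t+A$ to the adjoint equation gives (2.10), where
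$$
R=N(y)+N'(y)(\varphi'+A\varphi)+N''(y)\big\{\varphi\,(y'-\Delta y)-2\nabla y\cdot\nabla\varphi\big\}-N'''(y)|\nabla y|^2\varphi .
$$
The state equation bounds $y'-\Delta y$ in $H$, and Lemma 2.1 bounds $\nabla y$ in $L^4(\Omega)$. Hence $\|R\|\le C_\ell(\|y\|+\|\varphi'\|+\|A\varphi\|)\le C_\ell[y]_t$ on $J$. ∎

## 3. Asymptotic Behavior of Small Trajectories

Let $D=\Omega\setminus\bar\omega$ and $V=\{\phi\in X:\phi=0\text{ in }\omega\}$. Let $d$ be the signed distance to $S$, positive in $\omega$, and let $\partial_d$ be the derivative along $\nabla d$.

We use the following elliptic regularity result; see [11, Chapter 2]. Suppose that $F\in H$, $\phi\in V$, and $(A\phi,A\zeta)=(F,\zeta)$ for all $\zeta\in V$. Then $q=(A\phi)|_D$ solves the differential equation $Aq=F$ in $D$ with $\partial_nq=0$ on $\Gamma$, and
$$
\|q\|_{H^2(D)}\le C\|F\|_{L^2(D)},\qquad (A\phi,A\zeta)=\int_DF\zeta+\int_S(\zeta\,\partial_dq-q\,\partial_d\zeta)\quad\forall\zeta\in X. \tag{3.1}
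$$
For such $\phi$, the trace $(A\phi)|_S$ is always taken from $D$.

Denote by $\mu_1^2<\mu_2^2<\cdots$ the distinct eigenvalues of the problem
$$
e\in V,\qquad (Ae,A\zeta)=\mu_j^2\,(e,\zeta)\quad\forall\zeta\in V,
$$
with $\mu_j>0$, so that $\mu=\mu_1$. The eigenspaces $V_j$ are finite dimensional and orthogonal, and they span $L^2(D)$.

**Lemma 3.1.** *If $0\ne e\in V_j$, then $(Ae)|_S\ne0$.*

*Proof.* Otherwise $g=Ae-\mu_je$ solves $Ag+\mu_jg=0$ in $D$, with $g=0$ on $S$ and $\partial_ng=0$ on $\Gamma$. Since $\lambda>0$, we get $g=0$. Thus $e$ is an eigenfunction of $A$ in $\Omega$ that vanishes in $\omega$. This contradicts unique continuation. ∎

**Lemma 3.2.** *Consider pairs of extremals on $(0,\infty)$ with parameter $\kappa_k$, such that $[y_k]_0+[\tilde y_k]_0\to0$. Let $b_k>0$ satisfy $[w_k]_\ell\le C_\ell b_k$ for every $\ell>0$. Assume that either*

*(a) the second extremal is zero and $\kappa_k/b_k\to0$, or*

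*(b) $\kappa_k=0$.*

*Then a subsequence of $\psi_k/b_k$ converges to a function*
$$
\Psi(t)=\sum_je^{-\mu_jt}e_j,\qquad e_j\in V_j. \tag{3.2}
$$
*For every $\ell>0$, the convergence is strong in $L^2(\ell,\infty;H)$ and weak in $L^2(\ell,\infty;X)\cap H^1(\ell,\infty;H)$.*

*Proof.* Convergence to some $\Psi$ follows from (2.5), the Aubin–Lions lemma and the uniform decay (2.6).

We claim that $\Psi=0$ in $\omega$. In case (a), (2.12) gives $\int_{2\ell}^\infty(\rho_k-\kappa_k)_+\,dt=o(b_k)$, which suffices. In case (b), omitting $k$, (2.4) gives $\gamma\psi=\tilde\rho\tilde u-\rho u$ in $\omega$. Therefore
$$
\gamma\|\psi\|_\omega^2=\tilde\rho M-(\rho-\tilde\rho)(u,\psi)_\omega,\qquad (u,\psi)_\omega=(y'+N(y),\psi)+(y,A\psi).
$$
Since $|\rho-\tilde\rho|\le\|\psi\|$, estimates (2.5), (2.7) and (2.11) imply
$$
\int_{2\ell}^\infty\|\psi\|_\omega^2\,dt\le C_\ell\big([y]_0+[\tilde y]_0\big)[w]_\ell^2=o(b_k^2).
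$$
Thus $\Psi(t)\in V$ in both cases.

By Lemma 2.1, the coefficients $c_i$ in (2.8) tend to zero uniformly for $t\ge\ell$. Hence $w_k/b_k\rightharpoonup A\Psi-\Psi'$. Testing the first equation of (2.8) with $e\in V_j$ removes the controls, and in the limit $(\Psi,e)''=\mu_j^2(\Psi,e)$. Square integrability gives (3.2). ∎

**Lemma 3.3.** *For every $\nu\in(0,\infty)\setminus\{\mu_j\}_{j\ge1}$ there is $\eta>0$ with the following property. Consider two extremals on $(t,\infty)$ with the same $\kappa$ and with $[y]_t+[\tilde y]_t\le\eta$. Assume that $\kappa=0$, or that the second extremal is zero and $\kappa\le\eta[\varphi]_t$. Then*
$$
[\psi]_{t+1}>e^{-\nu}[\psi]_t\quad\Longrightarrow\quad[\psi]_{t+2}>e^{-\nu}[\psi]_{t+1}.
$$

*Proof.* Otherwise, take a sequence of counterexamples with $t=0$ and $\eta\to0$. By (2.7), Lemma 3.2 applies with $b_k=[\psi_k]_0$. The limit satisfies $[\Psi]_0\le1$, $[\Psi]_1\ge e^{-\nu}$ and $[\Psi]_2\le e^{-\nu}[\Psi]_1$. Hence
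$$
0\ge e^{-2\nu}[\Psi]_0^2+e^{2\nu}[\Psi]_2^2-2[\Psi]_1^2=\sum_j\frac{e^{-2\mu_j}\|e_j\|^2}{\mu_j}\big(\cosh(2\mu_j-2\nu)-1\big).
$$
This forces $\Psi=0$, a contradiction. ∎

**Definition 3.4.** The decay exponent of a state $y\in L^2(Q)$ is
$$
\nu(y)=\liminf_{t\to\infty}\Big(-\frac1t\log[y]_t\Big)\in[0,\infty].
$$
Let $y_0$ satisfy $\inf(\mathrm P_0)<\infty$. We say that $y_0$ is *of finite type* if $\nu(y)<\infty$ for every optimal state of $(\mathrm P_0)$, and *regular* if $\nu(y)<\mu_2$ for every such state.

**Theorem 3.5.** *The regular data form an open subset of $L^\infty(\Omega)$. Let $0\ne e\in V_1$ and $z=Ae+\mu e\in L^\infty(\Omega)$. There is a ball $B$ about the origin of $L^\infty(\Omega)$ such that every line parallel to $z$ contains at most one nonregular point of $B$. In particular, the regular data are dense in $B$.*

*Proof.* *Step 1 - Openness.* Let $y_0$ be regular and suppose that nonregular data $y_{0,k}$ converge to it. By Lemma 2.2, along a subsequence, optimal states $y_k$ with $\nu(y_k)\ge\mu_2$ converge in $L^2(Q)$ to an optimal state $y_*$. Choose $\nu\in(\nu(y_*),\mu_2)\setminus\{\mu_1\}$.

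By Lemmas 2.1 and 2.3, all these states define extremals on a common tail. On that tail $\varphi_k\to\varphi_*$ in $L^2$, by (2.5). Since $[y]_{t+1}\le4[\varphi]_t\le C[y]_t$, a state and its adjoint state have the same exponent. Hence there are arbitrarily large $t_0$ with
$$
[\varphi_*]_{t_0+1}>e^{-\nu}[\varphi_*]_{t_0}. \tag{3.3}
$$
Fix one with $[y_*]_{t_0}<\eta$. For large $k$, both inequalities also hold for $(y_k,\varphi_k)$. Iterating Lemma 3.3 gives $\nu(y_k)\le\nu$, a contradiction.

*Step 2 - Lines parallel to $z$.* Small data satisfy $\inf(\mathrm P_0)\le C\|y_0\|_\infty^2$, as the zero control shows. Suppose that nonregular data $y_{0,k},\tilde y_{0,k}\to0$ satisfy $y_{0,k}-\tilde y_{0,k}=b_kz$ with $b_k>0$. Choose optimal states with exponents at least $\mu_2$. They tend to zero in $L^2(Q)$. They also tend to zero in $L^\infty(Q)$, by (2.1) for short times and Lemma 2.1 afterwards. Thus they define extremals on $(0,\infty)$.

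By (2.6), $[w_k]_0\le Cb_k$, so the convergence in Lemma 3.2 holds also for $\ell=0$. Passing to the limit in (2.8), we obtain
$$
\int_0^\infty(A\Psi-\Psi',A\zeta-\zeta')\,dt=(z,\zeta(0))\qquad\forall\zeta\in L^2(0,\infty;V)\cap H^1(0,\infty;H).
$$
An integration by parts shows that $e^{-\mu t}e$ satisfies the same identity. Testing with the difference gives $\Psi=e^{-\mu t}e$. Therefore $[\psi_k]_1/[\psi_k]_0\to e^{-\mu}$.

Fix $\nu\in(\mu_1,\mu_2)$. For large $k$, Lemma 3.3 yields $[\psi_k]_i\ge e^{-\nu i}[\psi_k]_0>0$ for all $i\in\mathbb N$. This is impossible, because both exponents are at least $\mu_2$. ∎

## 4. The Boundary Layer

Let $\pi(x)$ be the point of $S$ nearest to $x$. Fix $\vartheta\in C_c^\infty(\mathbb R)$, equal to $1$ near $0$. Its support is chosen so small that $\vartheta(d)$ is supported in a tubular neighborhood of $S$ contained in $\Omega$. Define
$$
U(s)=e^{-s/\sqrt2}\Big(\cos\frac s{\sqrt2}-\sin\frac s{\sqrt2}\Big),\qquad s\ge0 .
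$$
Then $U''''=-U$, $U(0)=U''(0)=1$, $U'(0)=-\sqrt2$, $U'''(0)=0$, and $\|U\|_{L^2(0,\infty)}=c_0:=2^{-3/4}$.

For $h>0$ and $Y\in L^2(S)$ we put
$$
L_hY=h^{-2}\,\vartheta(d)\,Y(\pi)\,U(d/h)\quad\text{in }\omega .
$$
In normal coordinates one finds, for $h\le1$ and $h'/h\in[\frac12,2]$,
$$
\begin{aligned}
h^{3/2}\|L_hY\|_\omega&=(c_0+O(h))\|Y\|_S,\\
h^{3/2}\|L_{h'}Z-L_hY\|_\omega&\le C\big(\|Z-Y\|_S+|h'/h-1|\,\|Y\|_S\big).
\end{aligned}\tag{4.1}
$$

### 4.1. A stationary estimate

Let $\Pi$ be the orthogonal projection of $X$ onto $V$.

**Lemma 4.1.** *Let $0<h\le1$, $\phi\in D(A^2)$ and $F=A^2\phi+h^{-4}\chi\phi$. Put $q=(A\Pi\phi)|_D$, $Y=q|_S$ and $\Theta=h^{3/2}\|F\|+h^{1/8}$. If $\|q\|_{H^1(D)}\le K$, then*
$$
\|h^{-4}\phi+L_hY\|_\omega\le C_Kh^{-3/2}\Theta,\qquad \|A\phi-Y\|_S\le C_K(\Theta^{3/4}+\Theta).
$$

*Proof.* Let $B(v,\zeta)=(Av,A\zeta)+h^{-4}(v,\zeta)_\omega$ on $X$, with associated norm $\|\cdot\|_B$. Interpolation and the trace inequality in $\omega$ give
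$$
\|\zeta\|_\omega\le h^2\|\zeta\|_B,\qquad \|\zeta\|_S\le Ch^{3/2}\|\zeta\|_B,\qquad \|\partial_d\zeta\|_S\le Ch^{1/2}\|\zeta\|_B. \tag{4.2}
$$
Since (3.1) applies to $\Pi\phi$, the function $v=\phi-\Pi\phi$ satisfies
$$
B(v,\zeta)=\int_SY\partial_d\zeta+(F,\zeta)_\omega-\int_S\zeta\,\partial_dq\qquad\forall\zeta\in X. \tag{4.3}
$$
We have $\|\partial_dq\|_S^2\le C\|q\|_{H^1(D)}\|q\|_{H^2(D)}\le C\|F\|$. Hence the last two terms of (4.3) are bounded by $C(h^2\|F\|+h)\|\zeta\|_B$.

The trace $Y$ is bounded in $H^{1/2}(S)$. Truncating its Laplace–Beltrami expansion at frequency $h^{-1/4}$ gives a smooth $Z$ with $\|Y-Z\|_S\le Ch^{1/8}$ and $\|Z\|_{H^2(S)}\le Ch^{-3/8}$. If $n=1$, take $Z=Y$. Extend $U$ by $1-\sqrt2\,s$ for $s<0$, and set
$$
v_Z=-h^2\vartheta(d)Z(\pi)U(d/h)\in X,\qquad g=\vartheta(d)Z(\pi)U''(d/h)\ \text{ in }\omega .
$$
Then $g=Z$ and $\partial_dg=0$ on $S$. Differentiating and using $U''''=-U$, we get
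$$
\|Av_Z-\chi g\|+h^2\|Ag+h^{-4}v_Z\|_\omega\le Ch\|Z\|_{H^2(S)},\qquad \|g\|_{H^2(\omega)}\le Ch^{-3/2},
$$
where $Ag$ is computed in $\omega$. Green's formula in $\omega$ now yields
$$
\Big|B(v_Z,\zeta)-\int_SZ\,\partial_d\zeta\Big|\le Ch^{5/8}\|\zeta\|_B .
$$
Subtracting from (4.3) and using (4.2), we obtain $\|v-v_Z\|_B\le Ch^{1/2}\Theta$. This proves the first estimate, because $v=\phi$ and $v_Z=-h^4L_hZ$ in $\omega$.

It also gives $\|A\phi-g\|_\omega\le Ch^{1/2}\Theta$. By the first estimate,
$$
\|A\phi-g\|_{H^2(\omega)}\le C\|A^2\phi\|+Ch^{-3/2}\le Ch^{-3/2}(1+\Theta).
$$
The second estimate follows from $\|\zeta\|_S\le C\|\zeta\|_\omega^{3/4}\|\zeta\|_{H^2(\omega)}^{1/4}$. ∎

### 4.2. The feedback law

Let $\kappa>0$. At a time where $y(t)|_S\ne0$, we define
$$
h=\max\Big\{\Big(\frac{c_0\|y\|_S}\gamma\Big)^{2/3},\Big(\frac\kappa{c_0\|y\|_S}\Big)^{2/5}\Big\},\qquad \mathcal F=L_h(y|_S),\qquad p=c_0h^{-3/2}\|y\|_S. \tag{4.4}
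$$
With $\Lambda=\|y\|_S^8/(64\kappa^3\gamma^5)$, we have
$$
p=\gamma\min\{1,\Lambda^{1/5}\},\qquad h^4p=\kappa\max\{1,\Lambda^{1/3}\}. \tag{4.5}
$$
The deviation from the feedback $\mathcal F$ is measured by
$$
\mathcal E(t)=h+\frac{\|u-\mathcal F\|_\omega+\|h^{-4}\varphi+\mathcal F\|_\omega}{p}.
$$
By (4.1), when $\mathcal E$ is small,
$$
\|u\|_\omega=(1+O(\mathcal E))\,p,\qquad \rho=(1+O(\mathcal E))\,h^4p. \tag{4.6}
$$

**Proposition 4.2.** *Consider extremals on $(0,\infty)$ with $\kappa_k>0$, and positive numbers $b_k\to0$ with $[y_k]_0\le Cb_k$ and $\kappa_k/b_k\to0$. Assume that $\varphi_k/b_k\to\Psi$ as in Lemma 3.2, and put $\bar Y(t)=(A\Psi(t))|_S$. Then $y_k(t)|_S/b_k\to\bar Y(t)$ in $L^2(S)$, locally uniformly in $t>0$. Moreover, $\mathcal E_k\to0$ in $L^\infty(I)$ for every compact interval $I\subset(0,\infty)$ on which $\bar Y(t)\ne0$.*

*Proof.* Divide $y_k,\varphi_k,u_k,R_k,\kappa_k$ and $\gamma$ by $b_k$, and denote the results by $y,\varphi,u,R,\kappa,\gamma$. This preserves (2.4), (2.10), $h$ and $\mathcal E$. Now $\kappa\to0$, $\gamma\to\infty$, and
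$$
\varepsilon:=\max\{\kappa^{2/5},\gamma^{-2/3}\}\to0 .
$$
Let $I\subset(0,\infty)$ be a compact interval. The norms in (2.11) are bounded on $I$. All symbols $o(\cdot)$ refer to $k\to\infty$ and are uniform in time.

Put $m=\|u\|_\omega/\rho$ when $u(t)\ne0$, and $m=0$ otherwise. Then, for almost all $t$,
$$
A^2\varphi+m\chi\varphi=F:=\varphi''-R,\qquad \|F\|_{L^2(I;H)}\le C. \tag{4.7}
$$

*Step 1 - A priori bounds.* By (3.1), $q=(A\Pi\varphi)|_D$ is bounded in $L^2(I;H^2(D))\cap H^1(I;L^2(D))$. It is therefore bounded in $C(I;H^1(D))$ and relatively compact in $C(I;H^{3/4}(D))$. Hence $Y=q|_S\to\bar Y$ in $C(I;L^2(S))$.

If $m\ge1$, Lemma 4.1 gives
$$
\|u\|_\omega\le C(1+m^{3/8}+\|F\|). \tag{4.8}
$$
This also holds if $m<1$, because $\rho\le C$. Since $m\le\|u\|_\omega/\kappa$ and $\|u\|_\omega\le\gamma$, Young's inequality yields $\|u\|_\omega\le C(\varepsilon^{-3/2}+\|F\|)$. By the state equation, $\|y\|_{L^2(I;X)}\le C\varepsilon^{-3/2}$. Together with the bound in $H^1(I;H)$, this implies
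$$
\|y\|_{C(I;H^1(\Omega))}\le C\varepsilon^{-3/4}. \tag{4.9}
$$

Call $t\in I$ *good* if (2.4) and (4.7) hold at $t$ and $\|F(t)\|\le\varepsilon^{-4/3}$. By Chebyshev's inequality, every subinterval of $I$ of length $\sigma=C\varepsilon^{8/3}$ contains good times.

At a good time with $\rho>\kappa$ we have $\|u\|_\omega=\gamma$ and $\|F\|\le\gamma^{8/9}$. Then (4.8) gives $m\ge c\gamma^{8/3}$, so $\rho\le C\gamma^{-5/3}$. Thus $\rho\le C\varepsilon^{5/2}$ at all good times. Since $\varphi$ is uniformly Lipschitz in $H$ and $\sigma=o(\varepsilon^{5/2})$, the first of the bounds
$$
\rho\le C\varepsilon^{5/2},\qquad \|\varphi'\|_\omega\le C\varepsilon^{5/6} \tag{4.10}
$$
holds on all of $I$. The second follows from Taylor's formula, $\|\varphi'\|_\omega\le2s^{-1}\sup_I\rho+Cs^{1/2}$, with $s=\varepsilon^{5/3}$.

*Step 2 - Convergence of the traces.* At a good time put $\tilde m=\max\{m,\varepsilon^{-23/6}\}$ and $\tilde h=\tilde m^{-1/4}$. By (4.10), $\|A^2\varphi+\tilde m\chi\varphi\|\le C\varepsilon^{-4/3}$. Also $\tilde h^{3/2}\le\varepsilon^{23/16}$. Lemma 4.1 therefore applies with $\Theta=o(1)$, and gives
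$$
\|\tilde m\varphi+L_{\tilde h}\bar Y\|_\omega=o(\tilde h^{-3/2}),\qquad \|A\varphi-\bar Y\|_S=o(1). \tag{4.11}
$$
Since $\varphi$ and $\varphi'$ are bounded in $C(I;H^1(\Omega))$, (4.10) shows that their traces on $S$ tend to zero. By the adjoint equation, $\|y-\bar Y\|_S=o(1)$ at good times. For $|t-s|\le\sigma$, (4.9) yields
$$
\|y(t)-y(s)\|_S^2\le C\|y(t)-y(s)\|\,\|y(t)-y(s)\|_{H^1(\Omega)}\le C\sigma^{1/2}\varepsilon^{-3/4}=o(1).
$$
This proves the first assertion.

*Step 3 - The profile of the adjoint state.* From now on $\bar Y\ne0$ on $I$. By Step 2 and (4.1), we may use $\bar Y$ instead of $y|_S$ in (4.4). Then $h\asymp\varepsilon$ and $p\asymp\varepsilon^{-3/2}$.

At good times, (4.11) gives $\rho=(1+o(1))c_0\|\bar Y\|_S\,\tilde h^{5/2}$. By (4.10), $\tilde h\le C\varepsilon$, and hence $\tilde m=m>0$ for large $k$. Consequently
$$
\|u\|_\omega=(1+o(1))c_0\|\bar Y\|_S\,\tilde h^{-3/2}.
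$$
Since $u\ne0$, (2.4) implies $\max\{\|u\|_\omega/\gamma,\ \kappa/\rho\}=1$. Comparison with (4.4) gives $\tilde h/h\to1$. Thus, at good times,
$$
\rho\ge\kappa,\qquad \|u-\mathcal F\|_\omega=o(\varepsilon^{-3/2}), \tag{4.12}
$$
$$
\|\varphi+h^4\mathcal F\|_\omega=o(\varepsilon^{5/2}). \tag{4.13}
$$
By the Lipschitz continuity of $\varphi$, the continuity of $\bar Y$ and (4.1), estimate (4.13) extends to every $t\in I$. Hence $\rho\asymp\varepsilon^{5/2}$, and $\hat\varphi:=\chi\varphi/\rho=-\chi\mathcal F/p+o(1)$ in $H$.

As $\chi u=-\|u\|_\omega\hat\varphi$, it remains to prove that $\|u\|_\omega=(1+o(1))p$ almost everywhere.

*Step 4 - An equation for $\rho$.* We have $\rho\in H^2(I)$ and $\rho''=(\varphi'',\hat\varphi)+(\|\varphi'\|_\omega^2-\rho'^2)/\rho$. By (2.10) and (4.10),
$$
\rho''=\|u\|_\omega-z,\qquad z=-(A^2\varphi,\hat\varphi)+O(\varepsilon^{-5/6}). \tag{4.14}
$$
Let $\xi$ be a smooth function supported in the interior of $I$, with $0\le\xi\le1$. Put $K_\xi=\operatorname{ess\,sup}\xi\|u\|_\omega\le\gamma$. The function
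$$
G=A^2(\xi\varphi)-(\xi\varphi)''=\xi(\chi u-R)-2\xi'\varphi'-\xi''\varphi
$$
is bounded in $L^\infty(\mathbb R;H)$ by $K_\xi+C$. Moreover,
$$
A^{9/5}(\xi\varphi)(t)=\frac12\int_{\mathbb R}A^{4/5}e^{-|t-s|A}G(s)\,ds .
$$
The kernel has norm at most $C|t-s|^{-4/5}$, and its derivative has norm at most $C|t-s|^{-9/5}$. Thus $A^{9/5}(\xi\varphi)$ is Hölder continuous in $H$, with exponent $1/5$ and constant $C(K_\xi+1)$.

We have $D(A^{1/5})=H^{2/5}(\Omega)$, and extension by zero is bounded on $H^{2/5}(\omega)$ [11, Chapter 1]. Therefore
$$
\|A^{1/5}\hat\varphi\|\le C\rho^{-1}\rho^{4/5}\|\varphi\|_{H^2(\omega)}^{1/5}\le C\rho^{-1/5}.
$$
For almost every $t$, choose a good time $s$ with $|t-s|\le\sigma$. Then
$$
\big|\big(\xi(t)A^2\varphi(t)-\xi(s)A^2\varphi(s),\hat\varphi(t)\big)\big|\le C(K_\xi+1)\big(\sigma/\rho(t)\big)^{1/5}=o(K_\xi+1).
$$
Since $A^2\varphi(s)=\chi u(s)+F(s)$, Step 3 gives $-(A^2\varphi(s),\hat\varphi(t))=p(t)+o(\varepsilon^{-3/2})$. We conclude that
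$$
\xi\,|z-p|\le o(1)\big(K_\xi+\varepsilon^{-3/2}\big)\quad\text{a.e. in }I. \tag{4.15}
$$

*Step 5 - Exclusion of switching.* Since $I$ and $\xi$ are arbitrary, each conclusion below holds locally uniformly on the open set $\{\bar Y\ne0\}$.

First, (4.15) and $K_\xi+\varepsilon^{-3/2}\le2\gamma$ give $z\le p+o(\gamma)$. Fix $\delta>0$, and suppose that $\rho(t)>\kappa$ and $p(t)\le(1-\delta)\gamma$ for some large $k$. By (4.12), the good times within distance $\sigma$ on either side of $t$ satisfy $\|u\|_\omega<\gamma$, and hence $\rho=\kappa$. The component of $\{\rho>\kappa\}$ containing $t$ lies between two such times. On this component $\rho''=\gamma-z>0$, while $\rho=\kappa$ at both ends. This is impossible. Since $p\le\gamma$, we have proved
$$
\|u\|_\omega=\gamma=(1+o(1))p\quad\text{a.e. on }\{\rho>\kappa\}. \tag{4.16}
$$

Almost everywhere on $\{\rho=\kappa\}$ we have $\rho''=0$, that is, $\|u\|_\omega=z$. On $\{\rho<\kappa\}$ we have $u=0$. Hence (4.15) and (4.16) give $K_\xi\le C\varepsilon^{-3/2}+o(K_\xi)$. It follows that $K_\xi\le C\varepsilon^{-3/2}$, and (4.15) improves to $z=(1+o(1))p>0$.

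Finally, by (4.12), a component of $\{\rho<\kappa\}$ lies between good times at distance at most $2\sigma$. On such a component $\rho''=-z<0$, while $\rho=\kappa$ at both ends. This is again impossible. Thus $\rho\ge\kappa$, and $\|u\|_\omega=(1+o(1))p$ almost everywhere. ∎

The resulting law requires no assumption on the type of the initial datum.

**Theorem 4.3.** *For every $\delta>0$ there is $\eta>0$ such that, for all $y_0\in L^\infty(\Omega)$ and $\kappa>0$, every solution of $(\mathrm P_\kappa)$ satisfies $\mathcal E(t)\le\delta$ at almost all $t\ge1$ with*
$$
\kappa/\eta\le[y]_{t-1}\le\eta\qquad\text{and}\qquad\|y(t)\|_S\ge\delta\,[y]_{t-1}.
$$

*Proof.* Otherwise, take counterexamples with $\eta\to0$, and choose exceptional times $t_k$ that are density points of the exceptional sets. By Lemmas 2.1 and 2.3, the solutions are extremals on $(t_k-\frac12,\infty)$. Shift $t_k-\frac12$ to the origin, and let $b_k$ be the value of $[y_k]_{t_k-1}$ before the shift. Lemma 3.2 and Proposition 4.2 apply along a subsequence. We get $\|\bar Y(\frac12)\|_S\ge\delta$, so $\mathcal E_k\to0$ in $L^\infty$ near $t=\frac12$. This is a contradiction. ∎

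## 5. Structure of the Optimal Controls for Problem $(\mathrm P_\kappa)$

Let $y_0$ be of finite type. For small $\kappa>0$, let $u_\kappa$ be an arbitrary solution of $(\mathrm P_\kappa)$, with state $y_\kappa$, and put
$$
T_\kappa=\inf\{T\ge0:u_\kappa=0\text{ a.e. on }(T,\infty)\},\qquad L=\log(1/\kappa).
$$

To prove the asymptotic statements below, it suffices to show that every sequence $\kappa_k\to0$ has a subsequence along which they hold with some constants. By Lemma 2.2, we may thus assume that the states $y_k$ converge in $L^2(Q)$ to an optimal state $y_*$ of $(\mathrm P_0)$. Fix $\nu>\nu(y_*)$, different from all $\mu_j$, with $\nu<\mu_2$ if $y_0$ is regular. We write $r_k(t)=[\varphi_k]_t$.

**Lemma 5.1.** *There are $t_0$ and $\theta_k\asymp\log(1/\kappa_k)$ such that, for large $k$, we have $r_k(t_0)\asymp1$, $r_k(\theta_k)\asymp\kappa_k$, $T_{\kappa_k}\le\theta_k+C$, and*
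$$
ce^{-\nu(t-s)}\le\frac{r_k(t)}{r_k(s)}\le Ce^{-c(t-s)}\qquad\text{for }t_0\le s\le t\le\theta_k. \tag{5.1}
$$
*Suppose that $t_k\to\infty$ and $\theta_k-t_k\to\infty$. Along a subsequence,*
$$
\frac{\varphi_k(t_k+s)}{r_k(t_k)}\to\Psi(s)=\sum_{\mu_j<\nu}e^{-\mu_js}e_j,\qquad[\Psi]_0=1, \tag{5.2}
$$
*in $C_{loc}(\mathbb R;H)$ and in every $L^2(-\ell,\infty;H)$. The conclusions of Proposition 4.2 hold for the shifted functions on $\mathbb R$.*

*Proof.* Let $\eta$ be given by Lemma 3.3. Choose $t_0$ as in Step 1 of Theorem 3.5, so that (3.3) holds for $\varphi_k$ and $[y_k]_{t_0}<\eta$ when $k$ is large. Define $\theta_k$ by $r_k(\theta_k)=\kappa_k/\eta$. Iterating Lemma 3.3 gives the lower bound in (5.1), and (2.12) gives the upper bound. By Lemma 2.4,
$$
\|\varphi_k(t)\|\le Ce^{-c(t-\theta_k)}\kappa_k\qquad\text{for }t\ge\theta_k+1 .
$$
Hence (2.4) gives $T_{\kappa_k}\le\theta_k+C$.

Let $b_k=r_k(t_k)$. By (5.1) and (2.7), $b_k\to0$, $\kappa_k/b_k\to0$, and $[y_k]_{t_k-\ell}\le C_\ell b_k$. Apply Lemma 3.2 and Proposition 4.2 with origin $t_k-\ell$ for $\ell=1,2,\dots$, and take a diagonal subsequence. The bound $[\Psi]_{-s}\le Ce^{\nu s}$ for $s\ge0$, which follows from (5.1), excludes the terms with $\mu_j>\nu$. ∎

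**Theorem 5.2.** *Let $y_0$ be regular. For small $\kappa$ there is a last time $\tau_\kappa$ at which $\|y_\kappa(t)\|_S^8=64\kappa^3\gamma^5$. As $\kappa\to0$,*
$$
T_\kappa=\frac1\mu\log\frac1\kappa+O(1),\qquad \tau_\kappa=\frac3{8\mu}\log\frac1\kappa+O(1). \tag{5.3}
$$
*There are $C>0$ and $\delta_\kappa\to0$ such that*
$$
\begin{aligned}
&\|u_\kappa(t)\|_\omega=\gamma&&\text{for a.a. }t\in(C,\ \tau_\kappa-\delta_\kappa),\\
&0<\|u_\kappa(t)\|_\omega<\gamma,\quad\|\varphi_\kappa(t)\|_\omega=\kappa&&\text{for a.a. }t\in(\tau_\kappa+\delta_\kappa,\ T_\kappa-C).
\end{aligned}\tag{5.4}
$$
*The quotient*
$$
\frac{\|u_\kappa(\tau_\kappa+s)\|_\omega}{\gamma\min\{1,e^{-8\mu s/5}\}} \tag{5.5}
$$
*tends to $1$ in $L^\infty_{loc}(\mathbb R)$, and it lies between two positive constants for a.a. $\tau_\kappa+s\in(C,T_\kappa-C)$. Finally, for every $\delta>0$ there is $C_\delta$ such that $\mathcal E\le\delta$ a.e. on $(C_\delta,T_\kappa-C_\delta)$ for small $\kappa$.*

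*Proof.* *Step 1 - Dominance of the first eigenspace.* Since $\nu<\mu_2$, every limit (5.2) has the form $e^{-\mu s}e$, with $e\in V_1$ and $\|e\|^2=2\mu$. By Lemma 3.1, $\bar Y(s)=e^{-\mu s}(Ae)|_S$ never vanishes.

Let $E$ be the orthogonal projection of $H$ onto $V_1$. For every $\delta>0$ there is $K\ge t_0+2$ such that, for large $k$,
$$
\|y_k\|_S\asymp\|E\varphi_k\|\asymp r_k\quad\text{and}\quad\mathcal E_k\le\delta\ \text{ a.e.}\qquad\text{on }[K,\theta_k-K]. \tag{5.6}
$$
Indeed, failure would produce times $t_k$ contradicting Lemma 5.1. Fix $\delta$ so small that the factors $1+O(\mathcal E)$ in (4.6) lie in $[\frac12,2]$. We now omit $k$.

*Step 2 - The exact decay rate.* Let $t\in[K,\theta-K]$. By (2.7) and (5.1), $[y]_{t-1}\le Cr(t)$. Corollary 2.5 then gives
$$
\sup_{s\ge t}\|A\varphi(s)\|\le Cr(t),\qquad \int_t^\infty\big\{(\rho-\kappa)_++\|ER\|\big\}\,ds\le Cr(t)^2. \tag{5.7}
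$$
To bound $ER$, we used that $e$ and $Ae$ are bounded for $e\in V_1$, together with
$$
(R,e)=\big(N(y)+N''(y)y'\varphi+N'(y)\varphi',e\big)+(N'(y)\varphi,Ae).
$$

Put $\alpha=E\varphi$. Testing (2.10) with elements of $V_1$, and using (3.1) and the trace inequality in $\omega$, we obtain
$$
\alpha''=\mu^2\alpha+G,\qquad\|G\|\le C\rho^{1/4}\|A\varphi\|^{3/4}+\|ER\|.
$$
Since $\alpha'+\mu\alpha$ is bounded, it equals $-\int_t^\infty e^{-\mu(s-t)}G(s)\,ds$. Hölder's inequality and (5.7) yield $\|\alpha'+\mu\alpha\|\le C(\kappa+r^2)^{1/4}r^{3/4}$. By (5.6),
$$
\Big|\frac d{dt}\log\|\alpha\|+\mu\Big|\le C\big\{(\kappa/r)^{1/4}+r^{1/4}\big\}.
$$
By (5.1), the right-hand side is at most $C(e^{-c(\theta-t)}+e^{-ct})$. Integration gives
$$
\|y(t)\|_S\asymp r(t)\asymp e^{-\mu t}\quad\text{on }[K,\theta-K],\qquad \theta=L/\mu+O(1). \tag{5.8}
$$
By (4.6), $u\ne0$ almost everywhere on this interval. Hence $T_\kappa=\theta+O(1)$.

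*Step 3 - The junction.* For $t\ge\theta-K$, (2.11) gives $\|y(t)\|\le C\kappa$. With Lemma 2.1 this implies $\|y(t)\|_S\le C\kappa^{1/2}=o(\kappa^{3/8})$. By (5.8) and continuity, $\tau_\kappa$ exists and satisfies (5.3).

On $[K,\theta-K]$ we have $\Lambda(\tau_\kappa+s)\asymp e^{-8\mu s}$. Lemma 5.1 with $t_k=\tau_{\kappa_k}$ shows that $\Lambda(\tau_\kappa+s)\to e^{-8\mu s}$ and $\mathcal E(\tau_\kappa+s)\to0$ in $L^\infty_{loc}(\mathbb R)$. The assertions on (5.5) now follow from (4.5) and (4.6).

The same formulas show that, for every fixed $s_0>0$ and large $k$, we have $\rho>\kappa$ a.e. on $(K,\tau_\kappa-s_0)$ and $0<\|u\|_\omega<\gamma$ a.e. on $(\tau_\kappa+s_0,\theta-K)$. With (2.4), this proves (5.4). The last assertion follows from (5.6). ∎

By (4.5), the layer has thickness $h=(\kappa/\gamma)^{1/4}$ at the junction. By (5.8), it contracts like $e^{-2\mu t/3}$ along the saturated arc and widens like $(\kappa e^{\mu t})^{2/5}$ along the singular arc.

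**Corollary 5.3.** *If $y_0$ is regular, then as $\kappa\to0$*
$$
\int_0^\infty\|u_\kappa\|_\omega\,dt=\frac{3\gamma}{8\mu}\log\frac1\kappa+O(1),\qquad \inf(\mathrm P_\kappa)=\inf(\mathrm P_0)+\frac{3\gamma}{8\mu}\,\kappa\log\frac1\kappa+O(\kappa).
$$

*Proof.* By (5.4) and (5.5), the integral equals $\gamma\tau_\kappa+O(1)$. The function $\kappa\mapsto\inf(\mathrm P_\kappa)$ is concave, and it is continuous at $0$ by Lemma 2.2. The integral is a supergradient of this function at $\kappa>0$. Integrating with respect to $\kappa$ gives the second formula. ∎

For data of finite type, the dominant eigenspace may change along the trajectory. It can only change to a slower one, which leads to the following bound.

**Theorem 5.4.** *Let $y_0$ be of finite type, and let $\sigma_\kappa$ be the measure of $\{t:\|u_\kappa(t)\|_\omega=\gamma\}$. Then $T_\kappa\asymp\log(1/\kappa)$ for small $\kappa$. Outside a set of times whose measure stays bounded as $\kappa\to0$,*
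$$
\|u_\kappa\|_\omega=\gamma\ \text{ on }(0,\sigma_\kappa),\qquad 0<\|u_\kappa\|_\omega<\gamma\ \text{ on }(\sigma_\kappa,T_\kappa).
$$
*Moreover, $\liminf_{\kappa\to0}(T_\kappa-\sigma_\kappa)/T_\kappa\ge5/8$.*

*Proof.* We omit $k$. For integers $i\ge0$ with $t_0+i\le\theta$, put
$$
\beta_i=\log\frac{r(t_0+i)}{r(t_0+i+1)}\in[0,\nu).
$$
Given $\delta>0$, divide $[0,\nu]$ into intervals shorter than $\delta$, using finitely many points different from all $\mu_j$. By (5.1), there is $K_\delta$ such that Lemma 3.3 applies, with each of these points, at all times in $[K_\delta,\theta-K_\delta]$. In this range, once $\beta_i$ is below one of the points, it stays below it. Hence
$$
\beta_j\le\beta_i+\delta\qquad\text{for }i\le j, \tag{5.9}
$$
and $|\beta_{i+1}-\beta_i|<\delta$ with at most $C_\delta$ exceptions.

Suppose that $t_k=t_0+i_k$ is as in Lemma 5.1 and that $\beta_{i_k+1}-\beta_{i_k}\to0$. The limit satisfies $[\Psi]_0[\Psi]_2=[\Psi]_1^2$. By the equality case of the Cauchy–Schwarz inequality, (5.2) has only one nonzero term. By Lemma 3.1, $\bar Y$ never vanishes. Arguing by contradiction as for (5.6), we find that $\|y\|_S\asymp r$, and that the factors in (4.6) lie in $[\frac12,2]$, on all but a bounded number of the intervals $[t_0+i,t_0+i+1]\subset[t_0,\theta]$.

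Define $t_*$ by $r(t_*)=\kappa^{3/8}$. On the nonexceptional intervals, $\Lambda\asymp(r/r(t_*))^8$. By (5.1), (4.5) and (4.6), the control is saturated there for $t\le t_*-C$, and satisfies $0<\|u\|_\omega<\gamma$ for $t\ge t_*+C$. Thus $\sigma_\kappa=t_*+O(1)$ and $T_\kappa=\theta+O(1)$. This proves all assertions except the last.

Let $\delta>0$ again be arbitrary, and let $\beta_*$ be the value of $\beta_i$ on the interval containing $t_*$. Summing (5.9) before and after $t_*$, we get
$$
(\beta_*-\delta)\,t_*\le\tfrac38L+C_\delta,\qquad(\beta_*+\delta)(\theta-t_*)\ge\tfrac58L-C_\delta .
$$
Since $\theta\le CL$, the second inequality gives $\beta_*+\delta\ge c$ for large $k$, with $c$ independent of $\delta$. For small $\delta$ it follows that
$$
\limsup_{k\to\infty}\frac{t_*}{\theta-t_*}\le\frac35\Big(1-\frac{2\delta}c\Big)^{-1}.
$$
Letting $\delta\to0$ completes the proof. ∎

## References

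1. A. Agrachev, I. Beschastnyi, M. Motta, *Singular extremals of optimal control problems with $L^1$ cost*, arXiv:2511.21527.
2. J. F. Bonnans, *Optimal control of a semilinear parabolic equation with singular arcs*, Optim. Methods Softw. 29 (2014).
3. H. Brezis, *Équations d'évolution du second ordre associées à des opérateurs monotones*, Israel J. Math. 12 (1972).
4. E. Casas, N. Jork, *Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization*, arXiv:2603.18745.
5. E. Casas, K. Kunisch, *Stabilization by sparse controls for a class of semilinear parabolic equations*, SIAM J. Control Optim. 55 (2017).
6. E. Casas, K. Kunisch, *Infinite horizon optimal control problems for a class of semilinear parabolic equations*, SIAM J. Control Optim. 60 (2022).
7. E. Casas, K. Kunisch, *Temporally sparse controls for infinite horizon semilinear parabolic equations with norm constraints*, Control Cybernet. 53 (2024).
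8. F. Chittaro, L. Poggiolini, *Singular extremals in $L^1$ optimal control problems: sufficient optimality conditions*, arXiv:2101.11281.
9. H. Kwakernaak, R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.
10. J.-L. Lions, *Perturbations singulières dans les problèmes aux limites et en contrôle optimal*, Lecture Notes in Math. 323, Springer, 1973.
11. J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.
12. Y. Oishi, T. Iwata, M. Nagahara, *Infinite-horizon sparse optimal control: solution through a finite-horizon subproblem and its receding-horizon implementation*, arXiv:2608.17464.
13. L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. 118 (1983).
14. F. Tröltzsch, D. Wachsmuth, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, arXiv:1705.03191.
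15. M. I. Vishik, L. A. Lyusternik, *Regular degeneration and boundary layer for linear differential equations with small parameter*, Uspekhi Mat. Nauk 12 (1957).
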